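# The Exact Dimension-Free Inertia Margin of Variable-Step Time-Delay Control with Independent Jittered Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much inertia mismatch variable-step time-delay control (TDC) tolerates when the axes of a fully actuated plant run on separate clocks. Each control interval is a nominal step, chosen by an arbitrary causal rule, multiplied by a private random factor $U\in(0,1]$. Let $\alpha$ be the infimum of the exponents for which $U$ has a density $f$ with $x^{1-\alpha}f(x)$ nonincreasing. The inertia overestimate that is tolerated for every number of axes and every step rule is shown to have the exact threshold $\max\{2-\alpha,0\}$. Below it, the sliding variable converges exponentially in mean square to a neighborhood of zero, however different the update rates are. This assumes noise-free samples, bounded rates of change of the plant and disturbance, and a sufficiently small largest step. Above it, a prescribed moment grows exponentially for some constant-inertia plant with sufficiently many axes, even if the nominal steps change slowly. Thus deterministic variable steps have zero dimension-free margin, uniform jitter has margin one, and suitable jitter approaches the classical value two. A positive margin requires a relative standard deviation of the interval above $1/\sqrt8$. A finite-horizon guarantee is also derived for nonlinear spacecraft attitude control.

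## I. Introduction

Time-delay control cancels unknown dynamics by comparing the motion measured over the last control interval with the motion that was requested [2], [3]. Its main design parameter is a nominal inertia $\hat M$. When all axes are updated together, the estimation loop is stable for a constant true inertia $M$ exactly when $\hat M\prec2M$.

Kim and Cho [1] recently made the interval itself a feedback variable. Their variable-step TDC (VTDC) adjusts it from the observed time-delay error, as a Runge–Kutta solver would, and needs neither prediction nor continuous monitoring. Their analysis has a single clock, and it places the inertia mismatch in an uncertainty assumed to be Lipschitz in time. That term depends on the held input and jumps at each update, so the analysis does not say how much mismatch is admissible.

A step rule that uses only local data can be run separately by each wheel, joint, or module. Each axis then updates as often as its own load requires. The difficulty is that a slow axis acts on an average over an interval during which the other axes may have updated arbitrarily often. The question is whether the inertia margin survives, and under what condition on the timing.

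The closest earlier results concern asynchronous iterations. Convergence under unrestricted delays requires generalized diagonal dominance [4], which positive definiteness does not supply. Cheung and Cole [5] allow each coordinate to use data as old as its own last update, with step sizes limited by the interference from other coordinates. Other analyses tie the gains to the delays [6], or to the delays and the rates of Poisson clocks [7]. The delay-free parameters of [8] are obtained for a different update, with block choices independent of the delays. In sampled-data control, jitter is usually an uncertainty to be tolerated [9], although random sampling has long been used against aliasing [10]. We know of no earlier characterization of the timing laws that protect a feedback loop against arbitrary state-dependent changes of rate.

This paper gives such a characterization for TDC. The backward difference of TDC is a running average, and at a random endpoint it satisfies the identity behind Hardy's inequality [11]. The sign of the resulting dissipation is decided by the generalized unimodality of Olshen and Savage [12]. The contributions are as follows.

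- **(Stability under Arbitrary Step Rules)** If the inertia overestimate is below $2-\alpha$, the loop is exponentially ultimately bounded in mean square for sufficiently small steps (Theorem 1). Inertia and actuator effectiveness may vary at bounded rates. The estimate does not depend on the ratios between the update rates.
- **(Exactness for Every Timing Law)** For every law on $(0,1]$, any larger overestimate makes some plant unstable in the moment sense, even with nominal step ratios arbitrarily close to one (Theorem 2). The number of axes in this example depends on the law and the other parameters.
- **(Least Necessary Jitter)** The smallest relative variance of the interval that achieves a given margin is found exactly (Corollary 1).
- **(Nonlinear Spacecraft Guarantee)** For a rigid spacecraft with one clock per axis, the sliding variable follows its reaching law over a given horizon with high probability (Corollary 2).

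## II. Independent-Clock Time Delay Control Framework

### A. Controller Design

The sliding variable $s=(s_1,\dots,s_N)$ is divided among $N$ modules, each containing one or more axes. It obeys

$$M(t)\dot s=\Phi(t)\,[u+d(t)],\qquad \Phi=\operatorname{diag}(\phi_1I,\dots,\phi_NI). \tag{1}$$

Here $M$ is the symmetric inertia, $\phi_i$ is an actuator effectiveness, and $d$ contains all remaining dynamics. These quantities may depend causally on the trajectory $s$. Solutions are assumed to be unique for piecewise constant $u$.

**Assumption 1** (*Bounded Rates of Variation*). The functions $M,\Phi,d$ are absolutely continuous, and for some $L\ge1$ and $D\ge0$,

$$L^{-1}I\preceq M\preceq LI,\qquad L^{-1}\le\phi_i\le1,\qquad \|\dot M\|+|\dot\phi_i|\le L,$$

$$|\dot d|\le D+L(|s|+|\dot s|).$$

Module $i$ has a positive definite nominal inertia $\hat M_i$, and $\hat M=\operatorname{diag}(\hat M_i)$. Starting from $t_{i,0}=0$, it holds its input between its own instants $t_{i,n}$. Fix a reaching rate $\lambda>0$. For $n\ge1$, with $\tau=t_{i,n}-t_{i,n-1}$, the module applies

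$$u_i\leftarrow u_i-\hat M_i r_{i,n},\qquad r_{i,n}=\lambda s_i(t_{i,n})+\frac{s_i(t_{i,n})-s_i(t_{i,n-1})}{(e^{\lambda\tau}-1)/\lambda}. \tag{2}$$

We call $r_{i,n}$ the *reading*. Law (2) is the compensation law of [1] with decay factor $\gamma=1-\lambda\tau$, except that the denominator $\tau$ is replaced by $\tau(1+O(\lambda\tau))$. No model-based term is used.

The mismatch is measured by a number $\theta$ such that

$$\hat M_i^{1/2}\,(M(t)^{-1})_{ii}\,\hat M_i^{1/2}\preceq\theta I\qquad\text{for all }i,t. \tag{3}$$

The condition $\hat M\preceq\theta M$ implies (3).

### B. Step Variation Algorithm

Let $U_{i,n}$ be independent random variables with a common law $\nu$ on $(0,1]$, and set

$$t_{i,n+1}=t_{i,n}+H_{i,n}U_{i,n}. \tag{4}$$

**Assumption 2** (*Admissible Step Rule*). The nominal step $H_{i,n}$ is a measurable function of the states, inputs, and update instants up to $t_{i,n}$. It lies in $[h_{\min},h]$ for some $h_{\min}>0$.

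Thus a draw affects nothing until its interval ends. The rules may otherwise use the entire history of all modules.

**Definition 1** (*Unimodality Index*). For $\alpha>0$, the law $\nu$ is $\alpha$-unimodal if it has a density $f$ for which $x^{1-\alpha}f(x)$ is nonincreasing on $(0,\infty)$. Let $\alpha(\nu)$ be the infimum of these $\alpha$, or $\infty$ if there is none. Put

$$\theta^*(\nu)=\max\{2-\alpha(\nu),\,0\}. \tag{5}$$

A nonincreasing function vanishing beyond $1$ is a mixture of indicators of intervals $(0,z)$. An $\alpha$-unimodal law is therefore a mixture of densities proportional to $x^{\alpha-1}\mathbf 1_{(0,z)}$. Equivalently, $U$ has the law of $ZU_0^{1/\alpha}$, with $U_0$ uniform on $(0,1)$ and independent of $Z$ [12].

### C. Error Dynamics

Define the reaching residual, its energy, and the size of the state by

$$a=\dot s+\lambda s,\qquad V=a^TMa,\qquad X=|\dot s|+\lambda|s|.$$

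Signals are taken right-continuous. In Sections II-C and II-D, the letters $c,C$ denote positive constants depending only on $L$, $\hat M$, the module sizes, $\alpha$, and $\theta$.

Since $(e^{\lambda t}s)'=e^{\lambda t}a$, the reading is a weighted average of $a_i$. With time measured from the previous update of module $i$, it equals

$$r(\tau)=\frac{\int_0^\tau e^{\lambda\sigma}a_i(\sigma)\,d\sigma}{\int_0^\tau e^{\lambda\sigma}\,d\sigma}. \tag{6}$$

An update of module $i$ changes only block $i$ of $Ma$, by $-\phi_i\hat M_ir$. Write $\langle x,y\rangle_i=x^T\hat M_iy$. By (3) and $\phi_i\le1$,

$$\Delta V\le-\phi_i\big(2\langle r,a_i\rangle_i-\theta|r|_i^2\big), \tag{7}$$

where $a_i$ is the value just before the update.

Between updates, $M\ddot s=-\dot M\dot s+\dot\Phi\Phi^{-1}M\dot s+\Phi\dot d$. Setting $\Lambda=\lambda+1/\lambda$, we obtain

$$|\dot a|\le CW,\qquad |\dot V|\le C|a|W,\qquad W:=D+\Lambda(|a|+\lambda|s|). \tag{8}$$

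The right side of (7) can be positive, because $a_i$ may have changed sign during the interval. The next lemma controls it on average, whatever the signal $a_i$ is.

**Lemma 1** (*Mean Dissipation*). Let $\nu$ be $\alpha$-unimodal. Let $a_i$ be a fixed bounded measurable function on $[0,H]$, and define $r$ by (6). Let $\psi>0$ be Lipschitz with $\psi'\le\kappa_0\psi$, where $\kappa_0\ge0$. For $\tau=HU$ and every $\tau_0\ge0$,

$$\mathbb E\Big[\mathbf 1_{\{\tau\le\tau_0\}}\,\psi(\tau)\Big(2\langle r(\tau),a_i(\tau)\rangle_i-(2-\alpha-\kappa_0H)\,|r(\tau)|_i^2\Big)\Big]\ge0. \tag{9}$$

*Proof.* By the mixture representation, it suffices to integrate against $\tau^{\alpha-1}$ over an interval $(0,\tau_1)$ with $\tau_1\le H$.

Put $\ell(\tau)=(1-e^{-\lambda\tau})/\lambda$. Differentiating (6) gives $a_i=r+\ell r'$ almost everywhere, so

$$2\langle r,a_i\rangle_i=2|r|_i^2+\ell\,(|r|_i^2)'.$$

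Concavity gives $\ell'\le\ell/\tau\le1$. Hence

$$(\tau^{\alpha-1}\ell)'=\tau^{\alpha-1}\big(\ell'-\ell/\tau+\alpha\ell/\tau\big)\le\alpha\tau^{\alpha-1},$$

and $(\psi\tau^{\alpha-1}\ell)'\le(\alpha+\kappa_0H)\psi\tau^{\alpha-1}$. Now integrate by parts. The boundary term vanishes at $0$ and is nonnegative at $\tau_1$, so

$$\int_0^{\tau_1}\psi\tau^{\alpha-1}\ell\,(|r|_i^2)'\,d\tau\ge-(\alpha+\kappa_0H)\int_0^{\tau_1}\psi\tau^{\alpha-1}|r|_i^2\,d\tau .$$

This proves (9). ∎

Lemma 1 dissipates only the readings. The following pathwise bound recovers the residual from them, without counting updates. Its division into rounds is familiar from unrestricted products of projections [13].

**Lemma 2** (*Oscillation of the Residual*). Suppose that the update instants in $I=(t_1,t_2]$ are distinct and finite in number. Then

$$\operatorname*{osc}_{[t_1,t_2]}a\le C\,\Xi,\qquad \Xi=\Big(\sum_{t_{i,n}\in I}|r_{i,n}|^2\Big)^{1/2}+\int_IW\,dt. \tag{10}$$

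*Proof.* Each jump of $a$ is at most $C\Xi$. We use induction on the size of the set $A$ of modules that update in $I$. For $A=\emptyset$, apply (8).

Otherwise, cut $I$ into successive rounds. A round ends as soon as every module of $A$ has updated in it, and the last round may be unfinished. Apart from its final jump, each round involves a proper subset of $A$. The oscillation on each round is therefore at most $C\Xi$. This settles the case of fewer than two finished rounds.

Two consecutive finished rounds contain a complete interval of every $i\in A$. The corresponding reading is at most $\Xi$ and is an average of values of $a_i$ in those rounds. Hence $|a_i|\le C\Xi$ on both rounds. It follows that $|a_A|\le C\Xi$ on all of $[t_1,t_2]$.

Let $B$ be the complement of $A$. The function

$$M_{BB}^{-1}(Ma)_B=a_B+M_{BB}^{-1}M_{BA}\,a_A$$

has no jumps in $I$, and its derivative is at most $CW$. Thus $\operatorname{osc}a_B\le C\Xi$. The induction has at most $N$ stages. ∎

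### D. Convergence of the Sliding Variable

**Theorem 1** (*Stability below the Margin*). Let Assumptions 1 and 2 and condition (3) hold. Let $\nu$ be $\alpha$-unimodal, with $\theta<2-\alpha$. There are $c,C>0$, independent of the step rule and of $h_{\min}$, such that $h(\lambda+1/\lambda)\le c$ implies

$$\mathbb E\sup_{t\le\tau\le t+h}X(\tau)^2\le C\big(e^{-\lambda t/2}X(0)^2+h^2D^2\big),\qquad t\ge0. \tag{11}$$

The same holds if the draws are conditioned on $U\ge x_0$, provided that $\delta:=\nu((0,x_0))\le c$.

*Proof.* We treat both cases together, with $\delta=0$ when there is no conditioning.

*Step 1: Integrability.* For any $\varsigma>0$, the probability that a module updates at least $l$ times in $[0,t]$ is at most

$$e^{\varsigma t/h_{\min}}\big(\mathbb Ee^{-\varsigma U}\big)^l.$$

Since $\mathbb Ee^{-\varsigma U}\to0$ as $\varsigma\to\infty$, the number of updates has all exponential moments.

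Each update multiplies the running supremum of $1+|a|+|s|$ by at most a constant. Between updates, (8) gives at most exponential growth. All expectations and sums below therefore converge absolutely.

Fix $(i,n)$ and all draws other than $U_{i,n}$. This determines $t_{i,n}$ and $H_{i,n}$. It also determines the trajectory that would result if module $i$ never updated after $t_{i,n}$. The actual trajectory agrees with that one until $t_{i,n+1}$. Since $U_{i,n}$ has a density, simultaneous updates have probability zero.

*Step 2: Recovery of the residual.* Let $\kappa=\beta/h$, with $\beta\in(0,1]$ to be fixed. Let $S_{i,n}$ be the supremum of $|a_i|$ on $[t_{i,n},t_{i,n+1})\cap[0,t]$. Define

$$R=\mathbb E\!\!\sum_{0<t_{i,n}\le t}\!\!e^{\kappa t_{i,n}}|r_{i,n}|^2,\qquad S=\mathbb E\!\!\sum_{0\le t_{i,n}\le t}\!\!e^{\kappa t_{i,n}}S_{i,n}^2,\qquad J=\int_0^te^{\kappa\tau}\,\mathbb EW^2\,d\tau.$$

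For $n\ge1$, the reading $r_{i,n}$ is an average over the preceding interval. Hence

$$S_{i,n}\le|r_{i,n}|+\operatorname{osc}a,$$

with the oscillation taken over $[t_{i,n-1},\min(t_{i,n+1},t)]$. For $n=0$, use $|a(0)|$ in place of the reading and start the window at $0$.

These windows have length at most $2h$. Each time lies in at most two of the corresponding half-open windows per module. Lemma 2 and the Cauchy–Schwarz inequality give

$$S\le C\big(|a(0)|^2+R+hJ\big). \tag{12}$$

Put $\mathcal A(t)=\mathbb E\sup|a|^2$, with the supremum over $[t-h,t]\cap[0,\infty)$. The definition of $S$ gives

$$\int_0^te^{\kappa\tau}\,\mathbb E|a|^2\,d\tau\le ChS,\qquad e^{\kappa t}\mathcal A(t)\le CS. \tag{13}$$

*Step 3: Dissipation.* Condition on all draws except $U_{i,n}$. If $t_{i,n}\le t$, apply Lemma 1 to the trajectory described in Step 1, with

$$\psi(\tau)=e^{\kappa(t_{i,n}+\tau)}\phi_i(t_{i,n}+\tau),\qquad \tau_0=t-t_{i,n},\qquad \kappa_0=\kappa+L^2.$$

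For small $\beta$ and $h$ we have $\kappa_0H_{i,n}\le(2-\alpha-\theta)/2$.

If the draws are conditioned, we must remove from (9) the event $U<x_0$, which has probability $\delta\le1/2$. On that event, the integrand uses only values of $a_i$ that precede every possible end of the actual interval. It is therefore bounded by $Ce^{\kappa t_{i,n}}S_{i,n}^2$.

Combining (9) with (7) and summing over $(i,n)$ yields

$$\mathbb E\sum_{0<t_{i,n}\le t}e^{\kappa t_{i,n}}\Delta V\le-cR+C\delta S.$$

Between updates, (8) gives

$$\frac{d}{dt}(e^{\kappa t}V)\le Ce^{\kappa t}\big(\kappa|a|^2+W^2/\kappa\big).$$

Since $V(t)\ge0$, these two estimates and (13) imply

$$cR\le C|a(0)|^2+C(\beta+\delta)S+ChJ/\beta.$$

Insert this in (12), fix $\beta$ sufficiently small, and require $\delta$ to be small. Then $S\le C(|a(0)|^2+hJ)$, and (13) gives

$$\mathcal A(t)\le Ce^{-\kappa t}|a(0)|^2+Ch\int_0^te^{-\kappa(t-\tau)}\,\mathbb EW^2\,d\tau. \tag{14}$$

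*Step 4: Closing the loop.* From $\dot s=-\lambda s+a$ and Jensen's inequality,

$$\mathbb E|\lambda s(t)|^2\le2e^{-\lambda t}|\lambda s(0)|^2+2\lambda\int_0^te^{-\lambda(t-\tau)}\mathcal A(\tau)\,d\tau. \tag{15}$$

Let $F(t)=e^{-\lambda t/2}X(0)^2+h^2D^2$. If $F\equiv0$, the solution is zero. Otherwise, let $\varrho$ be the supremum of $\mathcal A/F$ on a finite interval $[0,T]$.

By (15), $\mathbb E|\lambda s|^2\le(2+4\varrho)F$ there. Taking $h\lambda\le\beta$, so that $\lambda\le\kappa$, we obtain from (8) and (14)

$$\varrho\le C+Ch^2\Lambda^2(1+\varrho).$$

For small $h\Lambda$, this bounds $\varrho$ independently of $T$.

Finally, on a window of length $h$, the quantity $\lambda|s|$ exceeds its initial value by at most $\lambda h\sup|a|$. Since $X\le|a|+2\lambda|s|$, (11) follows. ∎

**Remark 1** (*Order of Accuracy*). The ultimate root-mean-square value of $s$ is at most $ChD/\lambda$. Choosing $\lambda$ as a small multiple of $1/h$ gives the second-order accuracy $O(h^2)$ considered in [1].

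### E. Sharpness of the Margin

Failure of unimodality first produces a scalar signal that gains energy on average.

**Lemma 3** (*Energy-Gaining Signal*). If $\theta_0>\theta^*(\nu)$, there is $g\in C^\infty[0,1]$ such that

$$\int\big[(2-\theta_0)g^2+x\,(g^2)'\big]\,d\nu<0. \tag{16}$$

*Proof.* For $\theta_0>2$, take $g=1$. Otherwise let $b=2-\theta_0$, so that $0\le b<\alpha(\nu)$, and suppose that no such $g$ exists.

For a nonnegative $\chi\in C_c^\infty(0,\infty)$, take $g=(x^{-b}\chi+\epsilon)^{1/2}$ and let $\epsilon\downarrow0$. This gives

$$\int\chi'(x)\,x^{1-b}\,d\nu\ge0.$$

The measure $x^{1-b}\nu$ thus has a nonpositive distributional derivative, so it is a nonincreasing function. Then $\nu$ is $\alpha$-unimodal for every $\alpha>b$, a contradiction. ∎

The other modules must generate this signal while losing almost no energy. They do so by successive projections onto nearby lines, a classical device used, for example, in [14].

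**Lemma 4** (*Nearly Lossless Steering*). Let $y^*$ be a smooth map from $[0,1]$ to the unit circle, and let $\eta\in(0,1)$. There are unit vectors $v_1,\dots,v_Q\in\mathbb R^2$, a number $K\ge1$, and finitely many piecewise constant *plans* $k:[0,1]\to\{1/K,K\}^Q$ with the following property. For each $\xi\in\mathbb R^2$, a measurably chosen plan makes the solution of

$$z'=-\sum_{j=1}^Qk_j(x)\,v_jv_j^Tz,\qquad z(0)=\xi, \tag{17}$$

satisfy $|z|\le|\xi|$ on $[0,1]$ and $\big|z(x)-|\xi|y^*(x)\big|\le\eta|\xi|$ on $[\eta,1]$.

*Proof.* The norm of $z$ never increases. By homogeneity, take $|\xi|=1$. Join $\xi$ to $y^*(\eta)$ along a shortest arc during $[0,\eta]$, and then follow $y^*$. The resulting curve has speed at most an integer $L_\eta$ that does not depend on $\xi$.

Let $v_j$ be normal to the line at angle $j\pi/Q$. Divide $[0,1]$ into $L_\eta Q$ equal intervals. On each interval, select the line nearest to the curve at the left endpoint. Give that line the weight $K$, and give the others the weight $1/K$.

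Consecutive selected directions differ by at most $5/Q$. Projecting successively onto these lines retains a fraction at least $1-13L_\eta/Q$ of the norm. The projected points therefore stay within $O(L_\eta/Q)$ of the curve.

As $K\to\infty$, the solution of (17) approaches, on each interval, the segment joining the two corresponding projected points. Choose $Q$ large and then $K$ large. ∎

**Theorem 2** (*Instability above the Margin*). Let $\nu$ be any probability law on $(0,1]$. Let $\theta>\theta^*(\nu)$, $p>0$, and $\rho>0$. There are a plant with scalar modules, constant $M$, $\Phi=I$, $d=0$, and $\hat M\preceq\theta M$, an initial state, and constants $c,\varepsilon>0$ with the following property. Whenever $\lambda h\le\varepsilon$, some admissible step rule gives

$$\mathbb E\sup_{0\le t\le T}X(t)^p\ge c\,e^{cT/h}\qquad\text{for all }T\ge0. \tag{18}$$

Under this rule, consecutive nominal steps of each module differ by a factor of at most $1+\rho$.

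*Proof.* By Jensen's inequality we may assume $p\le1$. Rescaling $t$ and $s$ by $h$ leaves $X$ unchanged, so we take $h=1$ and $\lambda\le\varepsilon$.

*Step 1: The ideal cycle.* Fix $\theta_0\in(\theta^*(\nu),\theta)$, and take $g$ from Lemma 3. For small $\sigma>0$, let

$$v_0=(0,1)^T,\qquad y^*(x)=\Big(\sqrt{1-\sigma^2((xg)')^2},\ \sigma(xg)'\Big)^T.$$

The average of $v_0^Ty^*$ over $(0,x)$ is $\sigma g(x)$. An update of gain $\theta_0$ along $v_0$ at time $x$ therefore leaves a vector of length $\Gamma(x)=|y^*(x)-\theta_0\sigma g(x)v_0|$, where

$$\Gamma(x)^2=1-\theta_0\sigma^2\big[(2-\theta_0)g^2+x(g^2)'\big].$$

By (16), $\mathbb E\log\Gamma(U)>0$ for small $\sigma$. Fix such a $\sigma$. Then

$$\mathbb E\,\Gamma(U)^p=1+2c_0\qquad\text{for some }c_0>0. \tag{19}$$

*Step 2: The plant.* Apply Lemma 4, with $\eta$ to be chosen later. Work in $\mathbb R^2\oplus\mathbb R^Q$, and let $\iota_1,\dots,\iota_Q$ be the standard basis of the second factor. Let $B$ have the linearly independent columns

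$$\tilde v_0=v_0,\qquad \tilde v_j=v_j+\varepsilon\iota_j\quad(1\le j\le Q).$$

Number the modules $0,\dots,Q$ and set

$$M=(B^TB)^{-1},\qquad \hat M=\operatorname{diag}(\theta_0,\varepsilon^2,\dots,\varepsilon^2).$$

For small $\varepsilon$, we have $\|B\hat MB^T\|\le\theta_0+2Q\varepsilon^2\le\theta$, which means $\hat M\preceq\theta M$.

Put $y=BMa$ and $\zeta=\lambda BMs$. Then $a_j=\tilde v_j^Ty$ and $|y|^2=V$. Between updates, $\dot y=\dot\zeta=\lambda(y-\zeta)$. An update of module $j$ subtracts $\hat M_jr\,\tilde v_j$ from $y$ and leaves $\zeta$ unchanged.

Start from $s(0)=0$ and $u(0)=(1,0,\dots,0)^T$, so that $y(0)=v_0$.

*Step 3: The step rule.* Module $0$ always uses the nominal step $1$. Let $T_n$ be its update instants, with $T_0=0$. Let $\xi_n$ be the $\mathbb R^2$ component of $y(T_n)$. During $[T_n,T_{n+1})$, use the plan that Lemma 4 assigns to $\xi_n$. Module $j\ge1$ has the target nominal step

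$$\frac{\varepsilon^2}{k_j(t-T_n)\,\mathbb EU}. \tag{20}$$

It starts on target. At each update, it moves its nominal step toward the current target as far as the ratio $1+\rho$ permits. This rule is admissible for small $\varepsilon$.

*Step 4: Growth.* Let $q_j$ be the weighted average (6) accumulated by module $j$ since its last update, with $q_j=0$ if it has just updated. Let $y_\perp$ be the $\mathbb R^Q$ component of $y$. At time $T_n$, define

$$b_n=|y_\perp|+|\zeta|+\varepsilon\max_{j\ge1}|q_j|.$$

The Appendix proves the following estimate. Given $\epsilon_0>0$, one can choose $\eta$ and then $\varepsilon$ so that

$$|\xi_{n+1}|\ge\Gamma(U_{0,n})|\xi_n|-\Delta_n,\qquad b_{n+1}\le b_n+\Delta_n. \tag{21}$$

Here $\Delta_n\ge0$, and its conditional mean given the past is at most $\epsilon_0(|\xi_n|+b_n)$.

Choose $\epsilon_0$ with $4\epsilon_0^p\le c_0$. Set $m_n=\mathbb E|\xi_n|^p$ and $w_n=\mathbb Eb_n^p$. Subadditivity and concavity of $x^p$, together with (19), give

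$$m_{n+1}-w_{n+1}\ge(1+2c_0)m_n-w_n-2\epsilon_0^p(m_n+w_n).$$

If $m_n\ge w_n$, the right side is at least $(1+c_0)(m_n-w_n)$. Since $m_0=1$ and $w_0=0$, induction yields $m_n\ge(1+c_0)^n$.

Finally, $T_n\le n$ and $|\xi_n|\le\|M\|^{1/2}X(T_n)$. This proves (18). ∎

Theorems 1 and 2 identify $\theta^*(\nu)$ as the exact threshold over all numbers of modules. The threshold is the same whether mismatch is measured by (3) or by $\hat M\preceq\theta M$. It is also the same for every moment of order $0<p\le2$. No claim is made at $\theta=\theta^*(\nu)$.

## III. Practical Implementation

### A. Implementation Procedure

At each of its instants, a module applies (2), computes a nominal step, and draws its next interval by (4). The nominal step may come from the Runge–Kutta-type rule of [1], evaluated on local data and clipped to $[h_{\min},h]$. Multiplying a requested interval by $1/\mathbb EU$ before clipping preserves its mean whenever the clip is inactive.

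Theorem 1 needs no lower bound on the time-delay error, no bound on step ratios, and no communication. It guarantees stability for any such rule. It does not assert that the rule regulates its error indicator to a tolerance.

### B. Choice of the Timing Law

The following values are immediate from Definition 1.

| Law of $U$ | $\alpha(\nu)$ | Margin $\theta^*$ |
|---|---|---|
| Deterministic | $\infty$ | $0$ |
| Supported away from zero | $\infty$ | $0$ |
| Uniform, or exponential conditioned on $(0,1]$ | $1$ | $1$ |
| $U_0^{1/\alpha}$ with $U_0$ uniform, $0<\alpha<2$ | $\alpha$ | $2-\alpha$ |

**Corollary 1** (*Least Necessary Jitter*). For $0<\theta<2$,

$$\min_{\nu:\ \theta^*(\nu)\ge\theta}\ \frac{\operatorname{Var}U}{(\mathbb EU)^2}=\frac1{(2-\theta)(4-\theta)}. \tag{22}$$

The minimum is attained by $U=U_0^{1/(2-\theta)}$. In particular, every law with positive margin has relative standard deviation greater than $1/\sqrt8$.

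*Proof.* If $\theta^*(\nu)\ge\theta$, then for every $\alpha>2-\theta$ the variable $U$ has the law of some product $ZU_0^{1/\alpha}$. Thus

$$\frac{\mathbb EU^2}{(\mathbb EU)^2}=\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\cdot\frac{(\alpha+1)^2}{\alpha(\alpha+2)}\ge1+\frac1{\alpha(\alpha+2)}.$$

Let $\alpha\downarrow2-\theta$. The stated law gives equality. ∎

**Remark 2** (*Short Intervals*). A law with positive margin has density at least $cx^{\alpha-1}$ near zero for some $\alpha<2$. Hence $\mathbb EU^{-2}=\infty$, and an unmodified difference quotient would amplify independent sensor noise with infinite variance. The conditioned law in Theorem 1 imposes the dwell time $x_0h_{\min}$ and makes this amplification finite. The admissible $x_0$ depends on the plant class, and Theorem 2 shows that this dependence cannot be removed. Closed-loop accuracy under noise is not analyzed here.

## IV. Application and Comparison

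### A. Spacecraft Attitude Control

For nonlinear plants, Assumption 1 is usually available only while $s$ is bounded. That is sufficient on finite horizons.

**Corollary 2** (*Local Bounds Suffice*). Suppose that the hypotheses of Theorem 1 hold, with Assumption 1 and (3) required only until $|s|$ reaches $|s(0)|+1$. Fix $\lambda$ and the initial state. For sufficiently small $h$ and every $T$, let $\Omega_T$ be the event that this level is not reached by time $T$. Then

$$\mathbb P(\Omega_T)\ge1-Ch^2(1+T),\qquad \mathbb E\big[\mathbf 1_{\Omega_T}|s(t)-e^{-\lambda t}s(0)|^2\big]\le Ch^2\quad(t\le T).$$

Here $C$ may also depend on $\lambda$, $D$, and the initial state, but not on $h$, $T$, or the step rule.

*Proof.* Freeze $M,\Phi,d$ when the level is reached. The modified plant satisfies the hypotheses for all time.

By (11), $\mathbb EW^2\le C$. Hence (14) gives $\mathcal A(t)\le C(e^{-\kappa t}+h^2)$. By Minkowski's inequality, each variable $I_k=\int_k^{k+1}|a|\,dt$ satisfies $\mathbb EI_k^2\le Ch^2$. Moreover,

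$$|s(t)-e^{-\lambda t}s(0)|\le\sum_{0\le k\le t}e^{-\lambda(t-k-1)}I_k.$$

This gives the second estimate. Reaching the level by time $T$ requires some $I_k$ with $k\le T$ to exceed a fixed positive constant. Chebyshev's inequality and a union bound give the first estimate. ∎

Consider the rigid spacecraft

$$J_b\dot\omega=-\omega\times J_b\omega+\Phi u+\tau_d,\qquad s=\omega-R_e\omega^d+\beta_0q_v^e.$$

Here $q^e$ is a continuous error quaternion, $R_e$ rotates the reference frame into the body frame, and $\beta_0>0$. Equation (1) holds with $M=J_b$ and

$$d=\Phi^{-1}\Big[\tau_d-\omega\times J_b\omega+J_b\frac{d}{dt}\big(\beta_0q_v^e-R_e\omega^d\big)\Big].$$

Assume that $\omega^d$ and its first two derivatives are bounded. Assume also that $\tau_d$ is a bounded Lipschitz function of time and attitude, and that $\Phi$ satisfies the bounds in Assumption 1.

While $s$ is bounded, $\omega$ is bounded and $|\dot\omega|\le|\dot s|+C$. The expression for $d$ does not contain $\dot\omega$, so $|\dot d|\le D+L|\dot s|$ there. Corollary 2 therefore applies with one clock per axis whenever

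$$\max_i\ \hat M_i(J_b^{-1})_{ii}<\theta^*(\nu).$$

For the true inertia used in [1], take $\hat M=\operatorname{diag}(20,17,15)$, the diagonal of the nominal inertia in that paper. The three products are approximately $0.914$, $0.903$, and $0.916$. Uniform jitter thus meets the condition without reducing the gains.

### B. Comparison with Deterministic Clocks

Consider the estimation loop alone, with $\lambda=0$, constant $M$ and $d$, and $\Phi=I$. The reading is then the ordinary backward difference. With a common variable clock, each update multiplies $\dot s$ by $I-M^{-1}\hat M$, so the margin is two.

Separate constant periods $h_i$ also tolerate $\hat M\prec2M$, by a passivity calculation of the kind used in [15]. Summing (2) gives, for constants $c_i$,

$$u_i+d_i=-\hat M_i\,[s_i(t_{i,n})-c_i]/h_i\qquad\text{on }[t_{i,n},t_{i,n+1}).$$

Multiply (1) by $\dot s^T$ and integrate. On each interval use $|\Delta s_i|_i^2\le h_i\int|\dot s_i|_i^2\,dt$. The remaining terms telescope, and

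$$\int_0^\infty\dot s^T\big(M-\tfrac12\hat M\big)\dot s\,dt\le\sum_i\frac{|s_i(0)-c_i|_i^2}{2h_i}.$$

Variable steps alone and separate clocks alone therefore preserve the classical margin. Theorem 2 with $U\equiv1$ shows that together they reduce the dimension-free margin to zero. Bounds on the largest step and on consecutive step ratios, as used in [1] for one clock, do not prevent this.

The counterexample uses many modules, an ill-conditioned inertia, and a rule with access to global information. A particular three-axis spacecraft, or a particular local rule, may tolerate more than $\theta^*(\nu)$.

## V. Conclusion

For TDC on independent clocks with arbitrary causal nominal steps, the dimension-free inertia margin of every timing law on $(0,1]$ equals $\max\{2-\alpha(\nu),0\}$. Below this value, a Hardy-type identity makes each update dissipative on average, regardless of how the other modules behave. Above it, fast modules can reproduce a signal that extracts energy from the updates of a slow one. The results assume exact samples, and the converse concerns moments. Sharp margins for a fixed number of axes, and almost-sure instability above the threshold, are left open.

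## Appendix: Proof of the One-Cycle Estimate (21)

The argument is an averaging limit of the kind used in stochastic approximation [16].

Condition on the history up to $T_n$ and on the draws then pending for modules $1,\dots,Q$. Move $T_n$ to time zero. For a fixed plan the dynamics are linear and the update instants do not depend on the state. We may therefore normalize $|\xi_n|+b_n=1$, the zero case being trivial.

In this appendix, $C$ may depend on $Q,K,\rho,\nu,\theta_0$, but not on $\varepsilon$ or the normalized state. All limits are as $\varepsilon\to0$. They are uniform in that state and in $\lambda\le\varepsilon$, because there are finitely many plans.

Let $\hat y$ be the trajectory on $[0,1]$ obtained by suppressing the next update of module $0$, and let $\hat\xi$ be its planar component. This trajectory is independent of $U=U_{0,n}$ and agrees with the actual one before time $U$. For $j\ge1$, let $\mu_j$ place mass $\varepsilon^2$ at each update of module $j$. Put $m=\sum_j\mu_j((0,1])$.

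*1) Counting updates.* Every interval of these modules has length at most $C\varepsilon^2$. On each time interval where the plan is constant, the nominal step reaches (20) after a bounded number of updates. The subsequent intervals are independent, with mean $\varepsilon^2/k_j$. The law of large numbers and monotonicity give

$$\sup_{x\le1}\Big|\mu_j((0,x])-\int_0^xk_j\Big|\to0\quad\text{in probability}. \tag{23}$$

Each new interval is at least $\varepsilon^2/K$ times its draw. Thus the probability of more than $l+1$ updates of module $j$ is at most

$$e^{K/\varepsilon^2}\big(\mathbb Ee^{-U}\big)^l.$$

It follows that $\mathbb Ee^{c'm}$ remains bounded as $\varepsilon\to0$, for every fixed $c'$.

*2) Size of the trajectory.* Each reading of module $j$ is a convex combination of values of $\tilde v_j^T\hat y$ and, at its first update only, of $q_j$. We have $\varepsilon^2|q_j|\le\varepsilon$ and $|\tilde v_j|^2\le2$. Therefore

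$$Y:=1+\sup_{[0,1]}(|\hat y|+|\zeta|)\le Ce^{2m}.$$

All moments of $Y$ are consequently bounded.

During the cycle, $y_\perp$ changes by at most $C\varepsilon Y(1+m)$, and $\zeta$ changes by at most $\varepsilon Y$. The quantity $\max_j|q_j|$ increases by at most $2Y$. The update of module $0$ changes none of these. Hence

$$b_{n+1}\le b_n+C\varepsilon Y(1+m). \tag{24}$$

*3) The planar limit.* On an interval $I$ of length $C\varepsilon^2$, the oscillation of $\hat y$ is at most $CY\big(\varepsilon+\sum_j\mu_j(I)\big)$. By (23), its maximum over all such intervals tends to zero in probability.

Every reading after the first can therefore be replaced by $v_j^T\hat\xi$ just before the update, with an error that tends to zero uniformly in probability. The first readings and the drift contribute at most $C\varepsilon Y$. Thus

$$\hat\xi(x)=\xi_n-\sum_j\int_{(0,x]}v_jv_j^T\hat\xi(\tau^-)\,d\mu_j(\tau)+e_1(x),$$

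where $\sup|e_1|\to0$ in probability.

The solution $z$ of (17) is Lipschitz. Integration by parts and (23) show that it satisfies the same equation with an error $e_2$ that also tends to zero uniformly in probability. The discrete Gronwall inequality gives

$$\sup|\hat\xi-z|\le e^m\sup|e_1-e_2|.$$

The moment bound on $Y$ then yields

$$\mathbb E\sup_{[0,1]}|\hat\xi-z|\to0. \tag{25}$$

*4) The update of module 0.* Its reading is the weighted average of $v_0^T\hat\xi$ over $(0,U)$. Since $\lambda\le\varepsilon$, this differs from the unweighted average by at most $C\varepsilon Y$.

By Lemma 4, replacing $z$ by $|\xi_n|y^*$ changes both its value at $U$ and its average over $(0,U)$ by at most $3\min\{1,\eta/U\}$. Consequently,

$$|\xi_{n+1}|\ge\Gamma(U)|\xi_n|-(1+\theta_0)\Big(3\min\{1,\eta/U\}+\sup|\hat\xi-z|\Big)-C\varepsilon Y. \tag{26}$$

Since $U>0$ almost surely, $\mathbb E\min\{1,\eta/U\}\to0$ as $\eta\to0$. First choose $\eta$ so that this term contributes less than $\epsilon_0/2$ in mean. This fixes $Q$ and $K$. Then choose $\varepsilon$, using (25), so that the remaining errors in (24) and (26) have total mean below $\epsilon_0/2$. Taking $\Delta_n$ to be the sum of all these errors proves (21). ∎
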